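# A SHORT PROOF OF EIGENVALUE BOUNDS FOR HSS PRECONDITIONING OF WEIGHTED TOEPLITZ LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Benzi and Ng on Hermitian/skew-Hermitian splitting (HSS) preconditioning of regularized least squares problems, for positive weights and a shift equal to the regularization parameter $\mu>0$. The inclusion region and the condition for a real spectrum both follow from one vector equation, by taking a norm and an inner product. The published statement needs two corrections: its eigenvalue counts are misprinted, and its lower bound holds for all data matrices if and only if $\mu^2\le w_{\min}w_{\max}$, where $w_{\min}$ and $w_{\max}$ are the extreme diagonal entries of the $(1,1)$ block of the augmented matrix. We prove the published bound in this range and the sharp replacement outside it.

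**Key words.** HSS preconditioner, saddle point matrix, weighted least squares, real spectrum, eigenvalue inclusion

**AMS subject classifications.** Primary, 65F08, 65F10; Secondary, 15A18

## 1. Introduction.

Image restoration and related applications lead to weighted least squares problems

$$\min_x\ \|D(Kx-f)\|^2+\mu\|x\|^2. \tag{1.1}$$

The real $m$-by-$n$ matrix $K$ is Toeplitz with $m\ge n$, the matrix $D$ is positive diagonal, and $\mu>0$. All norms in this paper are 2-norms. With $W=D^{-2}=\operatorname{diag}(w_1,\dots,w_m)$ and $y=D^2(f-Kx)$, the optimality conditions for (1.1) read

$$M\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},\qquad M=\begin{bmatrix}W&K\\-K^T&\mu I\end{bmatrix}. \tag{1.2}$$

In 2003, Bai, Golub, and Ng [1] introduced the HSS iteration, which depends on a shift $\alpha>0$. Benzi and Golub [2] used it to precondition saddle point systems, and Simoncini and Benzi [10] studied the resulting spectrum when the $(2,2)$ block vanishes. Benzi and Ng [3] applied the preconditioner to (1.2). Their main result [3, Theorem 4.1] treats $\alpha=\mu$. It gives an eigenvalue inclusion region that does not depend on $K$, together with a sufficient condition for a real spectrum. Later, Chan, Ng, and Tsing [5] studied approximations to the spectrum for a nonzero $(2,2)$ block, and Ng and Pan [8] developed new HSS preconditioners for weighted Toeplitz problems.

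Here we prove the theorem of Benzi and Ng directly from the eigenvalue equation. The idea is to describe an eigenvector $(y,x)$ by the two vectors $y\pm Kx/\mu$. For an eigenvalue other than 1, the first block row relates these vectors through a diagonal matrix. The second block row compares their lengths and shows that their inner product is real. These facts suffice. The theorem is false exactly as printed, so we prove it with two corrections and show that both are necessary.

Section 2 recalls the preconditioner and the published statement. Section 3 contains the whole proof and compares it with the earlier one. Section 4 gives examples that justify the corrections, and section 5 concludes.

## 2. The HSS preconditioner.

Write $M=H+S$ and define

$$H=\begin{bmatrix}W&O\\O&\mu I\end{bmatrix},\qquad S=\begin{bmatrix}O&K\\-K^T&O\end{bmatrix},\qquad P=\frac1{2\mu}(H+\mu I)(S+\mu I). \tag{2.1}$$

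The matrix $P$ is the HSS preconditioner with $\alpha=\mu$. It is nonsingular because $H$ is positive diagonal and $S$ is real skew-symmetric. Let $w_{\min}=\min_i w_i>0$ and $w_{\max}=\max_i w_i$, and put

$$a=\frac{2\mu}{\mu+w_{\max}},\qquad a'=\frac{2w_{\min}}{\mu+w_{\min}},\qquad a_*=\min\{a,a'\}>0. \tag{2.2}$$

Clearing denominators shows that

$$a_*=a\quad\Longleftrightarrow\quad \mu^2\le w_{\min}w_{\max}. \tag{2.3}$$

Finally, for $t>0$ let

$$\mathcal R(t)=\{\lambda\in\mathbb C:\ t\le\operatorname{Re}\lambda<2,\ \ |\operatorname{Im}\lambda|<1,\ \ |\lambda-1|<1\}.$$

Theorem 4.1 of [3] asserts that $m$ eigenvalues of $P^{-1}M$ equal 1 and that the other "$n-m$" lie in $\mathcal R(a)$. It also asserts that the spectrum lies in $\{1\}\cup[a,2)$ when $\mu<w_{\min}$.

The first correction is that the counts $m$ and $n-m$ should be $n$ and $m$. This is a misprint: the derivation in [3] yields the correct counts, which also appear in [8] for the preconditioners studied there. The second correction is that $a$ must be replaced by $a'$ when $\mu^2>w_{\min}w_{\max}$. The assertion for $\mu<w_{\min}$ needs no change.

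## 3. Spectral properties.

For $u=\begin{bmatrix}y\\x\end{bmatrix}$ with $y\in\mathbb C^m$ and $x\in\mathbb C^n$, set $z=Kx/\mu$. By (1.2) and (2.1),

$$Pu=\begin{bmatrix}\tfrac12(W+\mu I)(y+z)\\ \mu x-K^Ty\end{bmatrix},\qquad (M-P)u=\begin{bmatrix}\tfrac12(W-\mu I)(y-z)\\0\end{bmatrix}. \tag{3.1}$$

The last $n$ rows of $M-P$ vanish, so $P^{-1}M$ has at least $n$ independent eigenvectors for the eigenvalue 1.

Now let $Mu=\lambda Pu$ with $u\ne0$ and $\lambda\ne1$. The two block rows of $(\lambda-1)Pu=(M-P)u$ give

$$(\lambda-1)(y+z)=E(y-z),\qquad E=\operatorname{diag}(e_i),\quad e_i=\frac{w_i-\mu}{w_i+\mu}, \tag{3.2}$$

and $K^Ty=\mu x$. The latter implies $y^*z=(K^Ty)^*x/\mu=\|x\|^2$, and hence

$$\|y\pm z\|^2=\|y\|^2+\|z\|^2\pm2\|x\|^2.$$

Thus $y+z\ne0$ and $\|y-z\|\le\|y+z\|$. The smallest and largest $e_i$ are $a'-1$ and $1-a$, so taking norms in (3.2) gives

$$|\lambda-1|\le\max_i|e_i|=1-a_*. \tag{3.3}$$

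Next multiply (3.2) on the left by $(y-z)^*$. Since $y^*z$ is real, the cross terms cancel:

$$(\lambda-1)\left(\|y\|^2-\|z\|^2\right)=\sum_{i=1}^m e_i\,|y_i-z_i|^2. \tag{3.4}$$

Some term on the right is nonzero, because the left side of (3.2) is nonzero. If $\mu\le w_{\min}$ or $\mu\ge w_{\max}$, no two terms have opposite signs. The sum is then a nonzero real number, and (3.4) forces $\lambda$ to be real.

Since $a_*>0$, the disk (3.3) lies in $\mathcal R(a_*)$. Together with (2.3), this completes the proof of the theorem.

**THEOREM 3.1.** *Let $K$ be any real $m$-by-$n$ matrix, let $W$ be diagonal with positive diagonal entries, and let $\mu>0$. Define $M$ by* (1.2), *the HSS preconditioner $P$ with $\alpha=\mu$ by* (2.1), *and $a$, $a_*$ by* (2.2).

(i) *At least $n$ of the $m+n$ eigenvalues of $P^{-1}M$ equal $1$.*

(ii) *Every eigenvalue satisfies $|\lambda-1|\le1-a_*$ and therefore lies in $\mathcal R(a_*)$. If $\mu^2\le w_{\min}w_{\max}$, this region is $\mathcal R(a)$.*

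(iii) *If $\mu\le w_{\min}$ or $\mu\ge w_{\max}$, every eigenvalue is real. In particular, if $\mu\le w_{\min}$, the spectrum lies in $[a,2-a]\subset[a,2)$.*

For comparison, the proof in [3] has four ingredients:

1. the convergence theorem for the HSS iteration, and a similarity that turns $I-P^{-1}M$ into a product involving the Cayley transform of $S$;
2. the block inverse of $S+\mu I$, computed through a Schur complement, which reduces the problem to a product of two symmetric $m$-by-$m$ matrices;
3. the eigenvalues of the second factor, computed from the singular values of $K$;
4. the fact that a product of two symmetric matrices has real spectrum when one factor is definite.

The proof above uses none of these and cites no result. It makes no similarity transformation, and the only inverse it computes is that of the diagonal matrix $W+\mu I$.

The earlier route can be shortened by quoting the bound of [1]: for positive definite $H$ and $\alpha>0$, the spectral radius of the HSS iteration matrix is at most $\max_h|\alpha-h|/(\alpha+h)$, where $h$ ranges over the eigenvalues of $H$. At $\alpha=\mu$ this is (3.3), so we claim no novelty for that inequality. Quoting it, however, only moves the Cayley transform argument into a reference, and it gives neither (i) nor the reality of the spectrum. We know of no simpler earlier proof of the whole theorem, although we have consulted [5] and [8] only through their abstracts.

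The individual devices used above are classical. Examining the block rows of an eigenvalue equation is standard for constraint preconditioners [6] and for HSS and its variants [9, 10]. The inequality $\|y-z\|\le\|y+z\|$ for $\operatorname{Re}y^*z\ge0$ underlies Kellogg's lemma for alternating direction methods [7]. Step (3.4) is a form of the usual argument that a definite Hermitian pencil has real eigenvalues; see [4] for related arguments on saddle point matrices. Our contribution is to arrange the problem so that both estimates can be read from (3.2).

## 4. Examples.

The first example shows that both corrections are needed. Take $m=2$, $n=1$, $\mu=3$, $W=\operatorname{diag}(1,4)$, and the full-rank Toeplitz matrix $K=[1\ \ 0]^T$. Then

$$M=\begin{bmatrix}1&0&1\\0&4&0\\-1&0&3\end{bmatrix},\qquad P=\begin{bmatrix}2&0&2/3\\0&7/2&0\\-1&0&3\end{bmatrix}.$$

The vectors $(1,0,3)^T$, $(3,0,1)^T$, and $(0,1,0)^T$ satisfy $Mu=\lambda Pu$ with $\lambda=1$, $3/5$, and $8/7$, respectively. The eigenvalue 1 is simple although $m=2$, and the eigenvalue $3/5$ is smaller than $a=6/7$.

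In this example $w_{\min}<\mu<w_{\max}$, a case explicitly included in [3]. There the constant $a$ is derived for $\mu<w_{\min}$ and then carried over to larger $\mu$. But for larger $\mu$ the maximum of $|e_i|$ may occur at the smallest $w_i$ rather than the largest.

The second example shows that (2.3) is the exact range of validity of the published bound. Fix any $W$, $\mu$, and $m\ge n$, and let $K=O$. By (3.1), each $1+e_i$ is an eigenvalue. These numbers include $a'$ and $2-a$, so equality is attained in (3.3). If $\mu^2>w_{\min}w_{\max}$, then $a'=a_*<\min\{a,1\}$. Hence $a'$ is an eigenvalue different from 1 that attains the corrected lower bound and lies outside $\mathcal R(a)$. By continuity of eigenvalues, the published bound also fails for the full-rank Toeplitz matrices $K=\kappa[\,I\ \ O\,]^T$ with small $\kappa>0$.

Finally, let $m=n$ and $K=\kappa I$ with $\kappa>0$. In (3.1), take $y$ to be the $i$th unit vector and $x=\kappa y/\mu$. This gives the eigenvalues

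$$\lambda_i=1+e_i\,\frac{\mu^2-\kappa^2}{\mu^2+\kappa^2},\qquad i=1,\dots,m.$$

They tend to $1+e_i$ as $\kappa\to0$ and to $1-e_i$ as $\kappa\to\infty$. Thus, for every $W$ and $\mu$, neither inequality in $a_*\le\operatorname{Re}\lambda\le2-a_*$ can be improved without information about $K$.

## 5. Conclusions.

For positive weights and $\alpha=\mu$, the spectral theorem of Benzi and Ng follows from the identities (3.1), one norm estimate, and one inner product. With the eigenvalue counts corrected, the argument gives the published conclusions for all $W$ and $\mu$ for which they hold independently of $K$. For the remaining parameters it gives the sharp lower bound. The proof relies on $M$ and $P$ having the same second block row, and it makes no claim about the HSS preconditioner with $\alpha\ne\mu$.
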